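\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}[1]{\mathrm{conv}(#1)}

\title{On the Clique Bound for the Depth of Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The depth of a convex polytope counts the rounds of binary convex hulls and Minkowski sums needed to build it from points. A theorem of Valerdi, credited by him to Santos, says that a polytope with $k$ pairwise adjacent vertices has depth at least $\lceil\log_2 k\rceil$. Consequently, depth is unbounded in every dimension $n\geq4$, and so is the depth required by input convex neural networks.

  We prove this theorem by one short induction that uses nothing about the faces or graphs of Minkowski summands. The same induction applies in dimension three, a case Valerdi left open: the convex hull of the points $(4^i,16^i,64^i)$, $1\leq i\leq k$, has depth exactly $\lceil\log_2 k\rceil$.
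\end{abstract}

\section{Introduction}\label{sec:intro}

A \textit{ReLU network} with $m$ hidden layers is a composition of $m+1$ affine maps, with the function $t\mapsto\max\{t,0\}$ applied coordinatewise between consecutive maps. Arora, Basu, Mianjy, and Mukherjee \cite{arora} showed that every continuous piecewise linear function on $\R^n$ is computed by such a network with $\lceil\log_2(n+1)\rceil$ hidden layers. Brunck, Hertrich, Rue\ss, Stade, and Yehudayoff \cite{two} recently lowered this number to two.

These questions have a geometric form, developed by Hertrich, Basu, Di Summa, and Skutella \cite{hertrich}. The \textit{support function} of a polytope $P\subset\R^n$ is $x\mapsto\max_{p\in P}p\cdot x$. Adding support functions corresponds to the Minkowski sum $A+B$, and taking their maximum corresponds to $\conv{A,B}:=\conv{A\cup B}$. When only these two operations are allowed, the number of layers is measured by the \textit{depth} $d(P)$ studied by Valerdi \cite{valerdi}. Points have depth $0$. For any other polytope, $d(P)$ is the least $m\geq1$ for which there is an expression
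\begin{equation}\label{eq:depth}
  P=\sum_{i=1}^r\conv{A_i,B_i},\qquad d(A_i),\,d(B_i)\leq m-1.
\end{equation}
All polytopes are nonempty. A \textit{clique} of $P$ is a set of vertices any two of which are joined by an edge of $P$. The main theorem of \cite{valerdi}, attributed there to Francisco Santos, is the following.

\begin{theorem}[Valerdi \cite{valerdi}, Theorem 5]\label{thm:clique}
  A polytope $P$ with a clique of size $k$ satisfies $d(P)\geq\lceil\log_2 k\rceil$.
\end{theorem}

It determines the depth of simplices and of cyclic polytopes of dimension $n\geq4$, and the latter show that depth is not bounded in terms of the dimension.

To our knowledge, the only earlier proof of the full statement is the one in \cite{valerdi}. Its main step (Lemma 1 there) shows that a clique of a Minkowski sum reappears in one summand. For this, the edges of the sum are decomposed into faces of the summands, each triangle of the clique is shown to induce a point or a homothetic triangle in every summand, and these triangles are assembled into a clique of a single summand. A second argument passes half of that clique to one side of a convex hull. Bakaev, Brunck, and Yehudayoff \cite{approx}, and Bakaev and Yehudayoff \cite{symmetry}, gave different proofs for the simplex, which also exclude approximation. Their invariants are bounded in each fixed dimension, so they do not yield Theorem~\ref{thm:clique} in general.

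\bigskip
\noindent\textit{Results on the Depth of Polytopes}
\medskip

After recalling the elementary upper bounds in Section~\ref{sec:upper}, we prove Theorem~\ref{thm:clique} in Section~\ref{sec:lower}. The whole argument is Lemma~\ref{lem:main}. The polytope $P$ and its clique stay fixed, and all we record about an intermediate polytope $Q$ is a family of inclusions
\[
  Q-q_v\subseteq P-v,\qquad q_v\in Q,
\]
one for each vertex $v$ of the clique. These inclusions pass immediately to all summands of $Q$. We therefore have no summand to select, no face to decompose, and no new clique to construct. The only edges that occur in the proof are two edges of $P$.

Several ingredients have earlier sources. Halving at a convex hull is taken from \cite{valerdi}. So is the principle that if two of the three points associated with a triangle coincide, then all three do; arguments of this kind go back to Shephard \cite{shephard}. The inclusions are the classical condition that $Q$ \textit{slides freely} inside $P$ \cite[Section 3.2]{schneider}, imposed only at the vertices of the clique. Our contribution is to make this weakened condition the induction hypothesis.

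Adjacency enters the proof only through one property of triples of vertices, and an ordered form of that property can hold without large cliques. In Section~\ref{sec:polytopes} we verify it for suitable cyclic polytopes in $\R^3$. Depth is thus unbounded already in dimension three, which answers a question left open in \cite{valerdi}. No smaller dimension is possible, since polygons have depth at most two \cite[Section 4]{valerdi}.

\bigskip
\noindent\textit{Consequences for Input Convex Neural Networks}
\medskip

An input convex neural network (ICNN), introduced by Amos, Xu, and Kolter \cite{amos}, is a ReLU network with skip connections from the input in which all weights leaving hidden neurons are nonnegative. Define $d_0$ by the same recursion as $d$, but with every $B_i$ in \eqref{eq:depth} required to be a point. Then $d_0(P)$ is the least depth of an ICNN computing the support function of $P$ \cite{icnn,valerdi}. As $d\leq d_0$, Theorem~\ref{thm:clique} rules out a uniform depth bound for ICNNs with $n\geq4$ inputs.

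Bakaev, Brunck, Hertrich, Reichman, and Yehudayoff \cite{icnn} proved that a simplex with $k$ vertices has $d_0=k-1$, and that $d_0$ is unbounded in dimension three. Our induction gives the exact value $d_0=k-1$ for every $k$-vertex polytope treated in Section~\ref{sec:polytopes}, including the three-dimensional ones.

\section{Depth Upper Bounds}\label{sec:upper}

The following known bounds \cite{icnn,valerdi} show that both depths are finite, and will match our lower bounds.

\begin{proposition}\label{prop:upper}
  If $P$ is the convex hull of $k$ points, then $d(P)\leq\lceil\log_2k\rceil$ and $d_0(P)\leq k-1$.
\end{proposition}
\begin{proof}
  We use induction on $k$, the case $k=1$ being clear. For $k\geq2$, split the points into two nonempty groups with convex hulls $A$ and $B$, so that $P=\conv{A,B}$. For the first bound, take groups of size at most $2^{\lceil\log_2k\rceil-1}$. For the second, take groups of sizes $k-1$ and $1$.
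\end{proof}

\section{Depth Lower Bounds}\label{sec:lower}

The next lemma says that if a polytope of small depth can be translated inside $P$ so as to touch each vertex of a large clique, then it touches them all with the same point.

\begin{lemma}\label{lem:main}
  Let $V$ be a clique of $P$ with $|V|>2^m$, and let $Q$ be a polytope with $d(Q)\leq m$. If points $q_v\in Q$ satisfy
  \begin{equation}\label{eq:fit}
    Q-q_v\subseteq P-v\qquad\text{for all }v\in V,
  \end{equation}
  then they are all equal.
\end{lemma}
\begin{proof}
  We use induction on $m$. The claim is clear if $Q$ is a point, which covers $m=0$. Otherwise $Q=\sum_iQ_i$, where each $Q_i$ is the convex hull of two polytopes of depth at most $m-1$.

  Write $q_v=\sum_iq_{v,i}$ with $q_{v,i}\in Q_i$, in any way. The sets $Q_i-q_{v,i}$ contain $0$ and add up to $Q-q_v$, so each lies in $P-v$. Hence it suffices to prove the claim for each summand, and we may assume that $Q=\conv{A,B}$ with $d(A),d(B)\leq m-1$.

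  Since $v$ is an extreme point of $P$, \eqref{eq:fit} makes $q_v$ an extreme point of $Q$, so $q_v\in A\cup B$. One of the two sets, say $A$, contains $q_v$ for more than $2^{m-1}\geq1$ vertices $v\in V$. As $A\subseteq Q$, the induction hypothesis applies to $A$ and these vertices. In particular, $q_u=q_v$ for two distinct $u,v\in V$.

  Let $w$ be any other vertex in $V$, and put $z=q_u-q_w=q_v-q_w$. By \eqref{eq:fit} at $w$, $u$ and $v$,
  \[
    w+z,\quad u-z,\quad v-z\ \in P.
  \]
  The midpoint of $w+z$ and $u-z$ lies on $[u,w]$, which is a face of $P$, so $w+z\in[u,w]$. Likewise $w+z\in[v,w]$. These two edges meet only at $w$. Thus $z=0$, that is, $q_w=q_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
  If $k>2^{d(P)}$, then Lemma~\ref{lem:main} with $Q=P$ and $q_v=v$ says that the $k\geq2$ vertices of the clique coincide. Hence $k\leq2^{d(P)}$.
\end{proof}

This completes the proof of the main theorem. The rest of this section is needed only for dimension three and for the exact values of $d_0$.

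Adjacency was used only to conclude that $z=0$. Once the vertices are ordered, it is enough to have this conclusion when $w$ is not the last of $u,v,w$. The idea of using an order was suggested by an example of Villanger, reported by Tverberg \cite{tverberg}, of disjoint segments in the plane no two of which can be separated from two others by a line.

\begin{proposition}\label{prop:ordered}
  Let $v_1,\ldots,v_k$ be distinct vertices of $P\subset\R^n$. Suppose that for all distinct $i,j,l$ with $j>\max\{i,l\}$, and all $z\in\R^n$,
  \begin{equation}\label{eq:triple}
    v_l+z,\ v_i-z,\ v_j-z\in P\quad\Longrightarrow\quad z=0.
  \end{equation}
  Then $d(P)\geq\lceil\log_2k\rceil$ and $d_0(P)\geq k-1$.
\end{proposition}
\begin{proof}
  Let $S\subseteq\{1,\ldots,k\}$, let $Q$ be a polytope, and let $q_s\in Q$ satisfy $Q-q_s\subseteq P-v_s$ for all $s\in S$. Assume that either
  \begin{itemize}
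    \item[(a)] $d(Q)\leq m$ and $|S|>2^m$, or
    \item[(b)] $d_0(Q)\leq m$ and $|S|>m+1$.
  \end{itemize}
  We claim that $q_a=q_b$, where $a<b$ are the two smallest elements of $S$. Both bounds then follow by taking $Q=P$, $S=\{1,\ldots,k\}$ and $q_s=v_s$.

  We use induction on $m$, and the claim is again clear when $Q$ is a point. The indices $a,b$ depend only on $S$, so it suffices to treat each summand of $Q$ separately, as in Lemma~\ref{lem:main}. We may thus assume that $Q=\conv{A,B}$, where $d(A),d(B)\leq m-1$ in case (a), while $d_0(A)\leq m-1$ and $B$ is a point in case (b). As before, every $q_s$ is extreme in $Q$ and lies in $A\cup B$.

  There are $i<j$ in $S$ with $q_i=q_j$. In case (a), this follows by applying the induction hypothesis to whichever of $A,B$ contains $q_s$ for more than $2^{m-1}$ indices. In case (b), it is immediate if $B$ contains $q_s$ for two indices. Otherwise $A$ contains $q_s$ for more than $m$ indices, and the induction hypothesis applies to $A$.

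  For every $l\in S\setminus\{i\}$ with $l<j$, the vector $z=q_i-q_l=q_j-q_l$ satisfies the premise of \eqref{eq:triple}, and so vanishes. Hence $q_l=q_j$ for all $l\in S$ with $l\leq j$. Since $a<b\leq j$, we obtain $q_a=q_b$.
\end{proof}

\section{Depth of Neighborly and Cyclic Polytopes}\label{sec:polytopes}

We first recover the values of $d$ found in \cite{valerdi}, together with those of $d_0$. A polytope is \textit{2-neighborly} if its whole vertex set is a clique.

\medskip
\noindent\textbf{2-neighborly polytopes.} With $k$ vertices, $d(P)=\lceil\log_2k\rceil$ and $d_0(P)=k-1$.
\begin{proof}
  Proposition~\ref{prop:upper} gives the upper bounds, and Theorem~\ref{thm:clique} gives the lower bound on $d$. The midpoint argument in Lemma~\ref{lem:main} verifies \eqref{eq:triple}, so Proposition~\ref{prop:ordered} gives the lower bound on $d_0$.
\end{proof}

In particular, an $n$-simplex has $d=\lceil\log_2(n+1)\rceil$ and $d_0=n$.

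Let $\gamma(t)=(t,t^2,\ldots,t^n)$ with $n\geq2$. Given $k>n$ parameters $t_1<\cdots<t_k$, the \textit{cyclic polytope} $C_n(k)$ is the convex hull of the points $v_i=\gamma(t_i)$. Every polynomial in $s$ of degree at most $n$ is an affine function of $\gamma(s)$. The polynomial $(s-t_i)^2$ therefore shows that $v_i$ is a vertex.

\medskip
\noindent\textbf{Cyclic polytopes, $n\geq4$.} $d(C_n(k))=\lceil\log_2k\rceil$ and $d_0(C_n(k))=k-1$.
\begin{proof}
  These polytopes are 2-neighborly by the classical argument \cite{gale}: the polynomial $(s-t_i)^2(s-t_j)^2$ vanishes at $t_i,t_j$ and is positive at all other parameters, so $[v_i,v_j]$ is an edge.
\end{proof}

The graph of a 3-polytope is planar, so Theorem~\ref{thm:clique} cannot give a lower bound larger than two in $\R^3$. Proposition~\ref{prop:ordered} has no such limitation.

\begin{theorem}\label{thm:three}
  Let $P=C_3(k)$ have parameters with $t_1>0$ and $t_{i+1}\geq4t_i$ for $1\leq i<k$. Then $d(P)=\lceil\log_2k\rceil$ and $d_0(P)=k-1$.
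\end{theorem}
\begin{proof}
  By Propositions~\ref{prop:upper} and~\ref{prop:ordered}, it suffices to check \eqref{eq:triple}. Suppose that $j>\max\{i,l\}$ and that $v_l+z$, $v_i-z$ and $v_j-z$ lie in $P$.

  For $t\in\{t_1,\ldots,t_k\}$, the affine functions
  \[
    x\mapsto x_2-2tx_1+t^2\qquad\text{and}\qquad x\mapsto x_3-2tx_2+t^2x_1
  \]
  take the values $(s-t)^2$ and $s(s-t)^2$ at $\gamma(s)$. They are thus nonnegative on $P$ and vanish at $\gamma(t)$. Evaluating them at the three given points, we see that
  \[
    \alpha(t)=z_2-2tz_1\qquad\text{and}\qquad\beta(t)=z_3-2tz_2+t^2z_1
  \]
  are nonnegative at $t_l$ and nonpositive at $t_i$ and $t_j$.

  Since $t_l<t_j$, the inequality $\alpha(t_l)\geq\alpha(t_j)$ gives $z_1\geq0$. The inequalities $\beta(t_l)\geq\beta(t_j)$ and $\alpha(t_i)\leq0$ give, respectively, the two parts of
  \[
    (t_j+t_l)\,z_1\ \leq\ 2z_2\ \leq\ 4t_i\,z_1.
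  \]
  But $t_j+t_l>4t_i$, so $z_1=0$, and then $z_2=0$. Finally, $\beta(t_l)\geq0\geq\beta(t_j)$ gives $z_3=0$.
\end{proof}

The choice $t_i=4^i$ gives the family in the abstract, whose members with $k\leq3$ are simplices.

\end{document}
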